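# On the Necessity of Multipliers for Nonlinear Operators with Zero Linearisation under LTI Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks when robust stability of a nonlinear feedback loop forces a multiplier to exist. The loop contains a stable multivariable linear time-invariant (LTI) plant that depends affinely on scalar LTI uncertainties. The nonlinear operator is causal, time-invariant and incrementally bounded, with fading memory and zero linearisation at the origin. Robust stability means a uniform bound on the gain from the disturbance to the output of this operator. There are four results. Firstly, each scalar uncertainty is shown to imitate a matrix that couples parallel copies of the operator. Secondly, if the uncertainties have arbitrary gain and phase in a sector of positive width, then multipliers give the exact worst-case gain, subject to well-posedness, nominal stability and two rank conditions. This is a converse of the passivity theorem with multipliers. If instead the plant is a diagonal matrix of norm-bounded uncertainties, the scaled small-gain test loses a factor of at most $4/\pi$ in any dimension. Thirdly, for strictly proper plants, the Zames–Falb tests for repeated, decoupled and gradient slope-restricted nonlinearities are each necessary and sufficient once the return difference carries one scalar uncertain factor of small phase and unbounded gain. Lastly, every scalar, causal, incrementally bounded operator satisfying all Zames–Falb constraints is shown to be static.

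## 1 Introduction

Multipliers are a standard means of proving that an LTI plant is stable in feedback with a nonlinear operator $\Delta$. One seeks a possibly noncausal LTI operator $M$ such that $M\Delta$ is passive and the plant obeys the opposite inequality [4, 11]. For a scalar plant $G$ and static nonlinearities with slope in $[0,b]$, this leads to the Zames–Falb test [21]

$$\operatorname{Re}\{(1-Z(j\omega))(b^{-1}-G(j\omega))\}\ge\epsilon>0\quad\text{for all }\omega, \tag{1}$$

where $Z$ has a nonnegative kernel of mass at most one. It is much less clear what the failure of such a test says about the loop.

Carrasco conjectured that (1) is necessary for absolute stability [2]. Khong and Su [9] studied the question through classes of dynamic operators defined by the Zames–Falb integral quadratic constraints (IQCs). They obtained sufficiency for one class, $\mathbf\Delta_\infty$, and necessity for larger ones; see [18] for discrete time. In discrete time, Kharitenko and Scherer [6] proved exactness when $G$ is replaced by $G\otimes I_d$ for all $d$, and Kharitenko [5] disproved the conjecture itself. Other converse theorems use nonlinear or time-varying test systems [8, 12, 14, 17], or treat loops with LTI components [7, 15]. The nearest of these is due to Ringh et al. [15]: for two LTI systems, and under a semisimplicity condition, stability under all positive scalings is equivalent to the existence of a phase-type multiplier.

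Here the nonlinear operator may be fixed, and the uncertainty is causal, rational and time-invariant. The loop is

$$x=G_hy+d,\qquad y=\Delta x,\qquad G_h=G_0+\sum_{i=1}^r h_iG_i, \tag{2}$$

with scalar uncertainties $h_i$. We take $\Delta$ to be time-invariant and incrementally bounded, with fading memory and zero linearisation. It need not be static, monotone or scalar.

The main result, Theorem 5, concerns uncertainties of bounded phase. For well-posed, nominally stable loops satisfying two rank conditions, every valid uniform gain bound is certified by a multiplier, with no loss in the constant. Theorem 6 gives the factor $4/\pi$ for diagonal uncertainty of bounded gain. The corresponding gap for matrices is unbounded in the dimension [19]. Theorem 9 derives from Theorem 5 the exactness, under phase uncertainty, of three multivariable Zames–Falb tests in the dimension of the given plant. Theorem 10 shows that the incrementally bounded members of $\mathbf\Delta_\infty$ are all static, so that among such operators this class offers no enlargement of the classical one.

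Three restrictions should be kept in mind. Stability is uniform, as in [6, 9, 18], so a failed test produces arbitrarily large gains rather than a single unstable loop. The phase-bounded uncertainties have no upper bound on their gain, so Carrasco's conjecture is not asserted. Finally, zero linearisation cannot be omitted from Theorem 5, although it is not required of the nonlinearities in Theorem 9.

Section 2 proves the lifting theorem on which the converse results rest. Section 3 derives those results, Section 4 treats the Zames–Falb multipliers, and Section 5 concludes.

### Notation and Preliminaries

Let $\mathcal L_2^n$ be the space of square-integrable signals $\mathbb R\to\mathbb R^n$. Write $(S_\tau x)(t)=x(t-\tau)$, and let $P_T$ be truncation after time $T$. For a matrix, $|A|$ is the Frobenius norm and $\operatorname{He}A=(A+A^*)/2$. For a matrix function on $(0,\infty)$ put

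$$\|X\|^2=\frac1\pi\int_0^\infty|X(\omega)|^2\,d\omega .$$

We identify a real signal, isometrically, with its Fourier transform on $(0,\infty)$. A measurable matrix function $M$ then acts on signals by $\widehat{My}=M\hat y$. The stable proper real-rational functions are denoted by $\mathcal{RH}_\infty$.

**Definition 1.** A *system* is a causal, time-invariant, Lipschitz map $\Delta:\mathcal L_2^n\to\mathcal L_2^m$ with $\Delta0=0$.

- It is *flat* if $\lambda^{-1}\|\Delta(\lambda x)\|\to0$ as $\lambda\downarrow0$, for every $x$.
- It has *fading memory* (cf. [17]) if for every $\epsilon>0$ there are $T_0\ge 0$ and a time-invariant map $\Delta'$ with $\|\Delta x-\Delta'x\|\le\epsilon\|x\|$ for all $x$, such that $\Delta'x$ on any interval $[s,t]$ depends only on $x$ on $[s-T_0,t]$.

Static Lipschitz maps that fix the origin, stable rational filters, and their sums and cascades have fading memory. A static Lipschitz $\phi$ is flat if $\phi(v)=o(|v|)$ at the origin.

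If $\Delta$ has fading memory and the $x_i$ are finitely many fixed signals, then

$$\Big\|\sum_iS_{t_i}x_i\Big\|^2\to\sum_i\|x_i\|^2,\qquad \Big\|\Delta\sum_iS_{t_i}x_i-\sum_iS_{t_i}\Delta x_i\Big\|\to0 \tag{3}$$

as $\min_{i\ne k}|t_i-t_k|\to\infty$. Indeed, both limits are eventually attained for $\Delta'$ and compactly supported signals, and the general case follows by approximation.

In (2), $G_i\in\mathcal{RH}_\infty^{n\times m}$ and each $h_i$ ranges over

$$\mathcal H(\Sigma)=\{h\in\mathcal{RH}_\infty: h(j\omega)\in\Sigma\text{ for all }\omega\}.$$

Here $\Sigma$ is either the closed unit disc $\mathbb D$ or a sector

$$\Sigma_\theta=\{\rho e^{j\alpha}:\rho\ge0,\ |\alpha|\le\theta\},\qquad 0<\theta\le\pi/2 .$$

The system $\Delta$ ranges over a class $\mathbf\Delta$, which may be a singleton. A *trajectory* is a pair $(x,\Delta x)$ with $x\in\mathcal L_2^n$ and $\Delta\in\mathbf\Delta$.

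**Definition 2.** The loop $[G_h,\Delta]$ in (2) is *well-posed* if each locally square-integrable $d$ on $[0,\infty)$ causally determines a unique locally square-integrable solution. It is *stable with gain* $\gamma$ if in addition $\|y\|\le\gamma\|d\|$ for all square-integrable $d$. The family (2) is *uniformly stable* if one $\gamma$ serves for all $h$ and $\Delta$.

**Lemma 1.** *Uniform stability with gain $\gamma$ implies*

$$\|\Delta x\|\le\gamma\|x-G_h\Delta x\|\quad\text{for all }x\in\mathcal L_2^n,\ \Delta\in\mathbf\Delta,\ h\in\mathcal H(\Sigma)^r. \tag{4}$$

*The converse holds if all the loops are well-posed and every $[G_0,\Delta]$ is stable.*

**Proof.** For $x$ supported in $[0,\infty)$, take $d=x-G_h\Delta x$. Shifts of such signals are dense, which gives (4).

The converse is the homotopy argument of [11]. If $[G_{th},\Delta]$ is stable, then (4) and causality give $\|P_Ty\|\le\gamma\|P_Td\|$ for that loop. A solution for $t'h$ solves the loop for $th$ with input $d+(t'-t)(G_h-G_0)y$. Hence $[G_{t'h},\Delta]$ is stable when $\gamma|t'-t|\|G_h-G_0\|_\infty\le1/2$. Finitely many steps lead from $t=0$ to $t=1$. ∎

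## 2 A lifting theorem for LTI uncertainty

We first show that the causality and rationality of $h$ can be removed from (4).

**Lemma 2.** *Suppose that (4) holds and $\Delta\in\mathbf\Delta$ has fading memory. Then the inequality in (4) holds for this $\Delta$ and all bounded measurable $h_i:(0,\infty)\to\Sigma$.*

**Proof.** Denote the given functions by $f_i$. By continuity and dominated convergence, we may assume that $x$ is supported in $[0,T_1]$ and that each $f_i$ is continuous with compact support in $(0,\infty)$. We may also assume that its values lie in a smaller sector $\Sigma_{\theta'}$ or a smaller disc. Set $f_i(0)=0$ and $f_i(-\omega)=\overline{f_i(\omega)}$.

Fix $T>0$ and put $\omega_l=2\pi l/T$ for $l\in\mathbb Z$. Let $\nu=2(\theta-\theta')/\pi$ for the sector and $\nu=1$ for the disc. Consider the finite sum

$$h_{i,\delta}(s)=\sum_lf_i(\omega_l)\Big(\frac{\delta}{s-j\omega_l+\delta}\Big)^\nu .$$

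On the imaginary axis, the power in the $l$th term has modulus at most one and argument in $[-\nu\pi/2,\nu\pi/2]$. It equals one at $j\omega_l$, and tends to zero uniformly on $|\omega-\omega_l|\ge\pi/T$ as $\delta\downarrow0$. For small $\delta$, therefore, $h_{i,\delta}$ takes values in $\Sigma_\theta$, or in a disc of radius less than one.

This function is analytic in the right half-plane, continuous on its closure including infinity, and real on the positive real axis. It is thus a uniform limit of elements of $\mathcal{RH}_\infty$. In the sector case, an approximation error $\eta$ is corrected by adding $\eta/\sin\theta$. We obtain $h_i\in\mathcal H(\Sigma)$, bounded by $1+\sup|f_i|$, that approximate $f_i$ uniformly on the grid $\{\omega_l\}$ as closely as desired.

Take $\epsilon,\Delta',T_0$ as in Definition 1. Put $y'=\Delta'x$ and let $T>T_0+T_1$. The map $\Delta'$ sends $\sum_{k=1}^KS_{kT}x$ to $\sum_{k=1}^KS_{kT}y'$, and the terms of each sum have disjoint supports. So (4) gives

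$$\|y'\|\le\gamma K^{-1/2}\Big\|\sum_{k=1}^KS_{kT}e\Big\|+C\epsilon\|x\|,\qquad e=x-G_hy',$$

where $C$ depends only on $\gamma$, $f$ and the $G_i$. Since $e$ decays exponentially,

$$\lim_{K\to\infty}\frac1K\Big\|\sum_{k=1}^KS_{kT}e\Big\|^2=\sum_{k\in\mathbb Z}\langle e,S_{kT}e\rangle=\frac1T\sum_l|\hat e(\omega_l)|^2 .$$

As $\sum_l|\hat y'(\omega_l)|^2<\infty$, we may replace $h$ by $f$ in the last sum.

Now let $T\to\infty$. For $e_0=x-G_0y'$, the middle expression tends to $\|e_0\|^2$. The difference $|\hat x-G_f\hat y'|^2-|\hat e_0|^2$ is continuous with compact support, so its Riemann sums converge. Thus $\|y'\|\le\gamma\|x-G_fy'\|+C\epsilon\|x\|$. Let $\epsilon\to0$. ∎

The following assumption holds trivially when $\mathbf\Delta$ consists of one flat system with fading memory. Section 4 verifies it for the Zames–Falb classes.

**Assumption 1.** For any finitely many trajectories $(x_p,y_p)$ and any $\epsilon>0$, there are a flat $\Delta\in\mathbf\Delta$ with fading memory and numbers $\lambda_p>0$ such that $\|\lambda_p^{-1}\Delta(\lambda_px_p)-y_p\|\le\epsilon$ for every $p$.

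Given trajectories $(x_p,y_p)$ and weights $w_p>0$ for $1\le p\le q$, put

$$X=[w_1\hat x_1\ \cdots\ w_q\hat x_q],\qquad Y=[w_1\hat y_1\ \cdots\ w_q\hat y_q],\qquad D=X-G_0Y .$$

Let $\zeta$ be a circular Gaussian vector in $\mathbb C^q$ with $\mathbb E\zeta\zeta^*=I$. Define the convex sets

$$\mathcal V=\{\mathbb E[f(\zeta)\zeta\zeta^*]: f:\mathbb C^q\to\Sigma\text{ bounded and continuous}\},$$

$$\mathcal K(\omega)=\operatorname{cl}\Big\{\sum_{i=1}^rG_i(j\omega)Y(\omega)V_i:V_i\in\mathcal V\Big\}.$$

Let $U(\omega)$ be $D(\omega)$ minus its nearest point in $\mathcal K(\omega)$.

**Theorem 3.** *Under Assumption 1 and (4), $U$ is measurable and $\|Y\|\le\gamma\|U\|<\infty$.*

The proof spaces many copies of the trajectories far apart, as in [12], and gives nearby frequencies different roles, as in [14]. The additional observation is that a rapidly oscillating scalar filter then acts on the copies as a matrix. Its remaining output may have large energy, but it is split into pieces so small that a flat system ignores them.

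**Proof.** *Step 1: reductions.* Take a dense sequence in $\mathcal V^r$ that starts with zero. At each $\omega$, select the best of its first $J$ terms. The residuals are measurable and bounded by $|D|$. They converge to $U$ as $J\to\infty$, because $\mathcal K(\omega)$ is convex. It therefore suffices to prove

$$\|Y\|\le\gamma\Big\|D-\sum_iG_iYV_i\Big\|,\qquad V_i(\omega)=\mathbb E[f_i(\omega,\zeta)\zeta\zeta^*], \tag{5}$$

where $f_i(\omega,\cdot)$ is selected measurably from finitely many bounded continuous $\Sigma$-valued functions. By averaging, we may assume $f_i(\omega,e^{j\alpha}\zeta)=f_i(\omega,\zeta)$.

For fixed $V_i$, both sides of (5) are continuous and homogeneous in $(X,Y)$. By Assumption 1, we may thus suppose that $y_p=\Delta x_p$ for a single flat $\Delta$ with fading memory, and that each $w_p^2$ is a positive integer.

*Step 2: polynomial approximation.* Let $F(\zeta)$ be the signal with Fourier transform

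$$\omega\mapsto\sum_if_i(\omega,\zeta)G_i(j\omega)Y(\omega)\zeta .$$

The map $F$ takes values in a finite-dimensional space $\mathcal E$. It is continuous, grows at most linearly, and satisfies $F(e^{j\alpha}\zeta)=e^{j\alpha}F(\zeta)$.

Fix $\epsilon>0$. Polynomials are dense in Gaussian $L_2$, so some $\mathcal E$-valued polynomial $Q$ in $\zeta,\bar\zeta$ satisfies $\mathbb E\|F(\zeta)-Q(\zeta)\|^2<\epsilon^2$. By averaging, we may give $Q$ the same symmetry as $F$. Bessel's inequality gives

$$\Big\|A-\sum_iG_iYV_i\Big\|\le\epsilon,\qquad A:=\mathbb E[Q(\zeta)\zeta^*]. \tag{6}$$

*Step 3: expansion on a torus.* Put $N_p=w_p^2N$. Let $\xi_{pk}$, for $p\le q$ and $k\le N_p$, be independent and uniform on the unit circle, and set $g_p(\xi)=N_p^{-1/2}\sum_k\xi_{pk}$. By the central limit theorem, $g$ converges in distribution to $\zeta$. Each moment of $g$ is bounded in $N$, so expectations of continuous functions of polynomial growth also converge. In particular, $A_N:=\mathbb E[Q(g)g^*]\to A$.

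Write the finite Fourier expansion

$$\sqrt N\,Q(g(\xi))=\sum_\kappa u_\kappa\,\xi^\kappa,\qquad u_\kappa\in\mathcal E,$$

over integer multi-indices $\kappa$. By Parseval's identity, $\sum_\kappa\|u_\kappa\|^2\le CN$ with $C$ independent of $N$. The coefficients are invariant under permutations of $k$ within each $p$. Hence, if $\kappa$ is the unit vector at $(p,k)$,

$$u_\kappa=\sqrt{N/N_p}\;\mathbb E[Q(g)\bar g_p]=w_p^{-1}A_Ne_p .$$

Let $\mathcal J$ be the set of the other indices that occur. By the symmetry of $Q$, the entries of each $\kappa$ sum to one. Thus each $\kappa\in\mathcal J$ has at least two, and at most $\deg Q$, nonzero entries. For $N\ge\deg Q+2$, its orbit under the permutations has at least $N(N-1)/2$ elements. Therefore

$$\|u_\kappa\|^2\le 2C/(N-1)\qquad(\kappa\in\mathcal J).$$

Since $\Delta$ is Lipschitz, the limit that defines flatness is uniform on the compact unit sphere of $\mathcal E$. It follows that

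$$\sum_{\kappa\in\mathcal J}\|\Delta u_\kappa\|^2=o(N). \tag{7}$$

*Step 4: the signals and the uncertainty.* Choose rationally independent numbers $t_{pk}$. For $s>0$ let $\xi_{pk}(\omega)=e^{-j\omega st_{pk}}$. For every continuous $\mathcal E$-valued function $\Psi$ on the torus,

$$\frac1\pi\int_0^\infty|\Psi(\xi(\omega))(\omega)|^2d\omega\to\mathbb E\|\Psi(\xi)\|^2\qquad(s\to\infty). \tag{8}$$

For trigonometric polynomials this is the Riemann–Lebesgue lemma. The general case follows by uniformly approximating the coordinates of $\Psi$ in a basis of $\mathcal E$.

Define

$$x=\sum_{p,k}S_{st_{pk}}x_p+\sum_{\kappa\in\mathcal J}S_{s\kappa\cdot t}u_\kappa,\qquad y=\sum_{p,k}S_{st_{pk}}y_p,\qquad h_i(\omega)=f_i\big(\omega,g(\xi(\omega))\big).$$

The $h_i$ are $\Sigma$-valued and bounded independently of $N$ and $s$. By (3) and (7), as $s\to\infty$,

$$\|y\|^2\to N\|Y\|^2,\qquad\|\Delta x-y\|^2\to\sum_{\kappa\in\mathcal J}\|\Delta u_\kappa\|^2=o(N).$$

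Furthermore,

$$x-G_hy=\sum_{p,k}S_{st_{pk}}\big(x_p-G_0y_p-w_p^{-1}A_Ne_p\big)+\Big[\sum_\kappa S_{s\kappa\cdot t}u_\kappa-(G_h-G_0)y\Big].$$

The squared norm of the first sum tends to $N\|D-A_N\|^2$. Since $\hat y=\sqrt N\,Yg(\xi(\omega))$, (8) shows that the squared norm of the bracket tends to $N\,\mathbb E\|Q(g)-F(g)\|^2$.

Lemma 2 gives

$$\|y\|\le\gamma\|x-G_hy\|+(1+\gamma\|G_h\|_\infty)\|\Delta x-y\| .$$

Divide by $\sqrt N$, let $s\to\infty$, and then let $N\to\infty$. The result is $\|Y\|\le\gamma\|D-A\|+\gamma\epsilon$. Together with (6), and since $\epsilon$ is arbitrary, this proves (5). ∎

## 3 Robust stability against LTI uncertainty

Theorem 3 will supply a multiplier for each weighted family of trajectories. A standard separation argument removes the weights.

**Lemma 4.** *Let $\sigma_1,\dots,\sigma_q$ be real convex functions, bounded below, on a convex set on which $\max_p\sigma_p$ attains its infimum. Suppose that for all $w_p>0$ there is a point where $\sum_pw_p^2\sigma_p\le0$. Then there is a point where every $\sigma_p\le0$.*

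**Proof.** Otherwise $\max_p\sigma_p\ge c>0$ everywhere. Separate the convex set of vectors that dominate some value of $(\sigma_p)_p$ from $(-\infty,c)^q$. This gives a probability vector $\lambda$ with $\sum_p\lambda_p\sigma_p\ge c$ everywhere. Since the $\sigma_p$ are bounded below, the weights $w_p^2=\lambda_p+\eta$ contradict the hypothesis for small $\eta>0$. ∎

### 3.1 Phase-bounded uncertainty

**Assumption 2.** The matrix $[G_1(j\omega)\ \cdots\ G_r(j\omega)]$ has rank $n$ for almost every $\omega$. There are finitely many trajectories whose output transforms $\hat y(\omega)$ span $\mathbb C^m$ for almost every $\omega$.

For $n=m=1$ this only excludes $G_1=\dots=G_r=0$ and $\mathbf\Delta=\{0\}$. The reason is that the transform of a nonzero signal supported on a half-line is nonzero almost everywhere.

**Theorem 5.** *Let $\Sigma=\Sigma_\theta$ with $0<\theta\le\pi/2$, and let $\gamma>0$. Suppose that Assumptions 1 and 2 hold, all the loops are well-posed, and every $[G_0,\Delta]$ is stable. The following are equivalent.*

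*(i) The family (2) is uniformly stable with gain $\gamma$.*

*(ii) There is a measurable $M:(0,\infty)\to\mathbb C^{n\times m}$ such that, almost everywhere,*

$$\operatorname{He}\big(e^{j\alpha}M(\omega)^*G_i(j\omega)\big)\preceq0\qquad(|\alpha|\le\theta,\ 1\le i\le r), \tag{9}$$

*and every trajectory satisfies $My\in\mathcal L_2^n$ and*

$$2\langle My,\,x-G_0y\rangle\ge\|My\|^2+\gamma^{-2}\|y\|^2 . \tag{10}$$

**Proof.** "(ii)⇒(i)" For a trajectory, put $d=x-G_hy$. By (9), $\langle My,(G_h-G_0)y\rangle\le0$. Then (10) gives

$$\gamma^{-2}\|y\|^2\le2\langle My,d\rangle-\|My\|^2\le\|d\|^2 .$$

Lemma 1 applies.

"(i)⇒(ii)" Let $\mathcal C$ be the convex cone of measurable functions satisfying (9). For a trajectory define

$$\sigma_{x,y}(M)=\|x-G_0y-My\|^2-\|x-G_0y\|^2+\gamma^{-2}\|y\|^2\in(-\infty,\infty].$$

We need $M\in\mathcal C$ with $\sigma_{x,y}(M)\le0$ for all trajectories.

Take a finite family of trajectories that contains those of Assumption 2, and take positive weights. Theorem 3 gives $\|Y\|\le\gamma\|U\|$. Since $\mathcal K(\omega)$ is now a closed convex cone,

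$$\operatorname{Re}\operatorname{tr}U^*D=|U|^2,\qquad\operatorname{Re}\operatorname{tr}(U^*G_iYV)\le0\quad(V\in\mathcal V).$$

The second relation says that $\operatorname{Re}\mathbb E[f(\zeta)\,\zeta^*U^*G_iY\zeta]\le0$ for every bounded continuous $\Sigma_\theta$-valued $f$. Let $f$ be $e^{j\alpha}$ times a nonnegative bump function. We obtain

$$\operatorname{He}(e^{j\alpha}U^*G_iY)\preceq0\qquad(|\alpha|\le\theta). \tag{11}$$

Fix a frequency at which both rank conditions hold, and let $Yv=0$. The semidefinite form in (11), with $\alpha=0$, vanishes at $v$. Hence $v$ lies in its kernel, which means $Y^*G_i^*Uv=0$. Since $Y^*$ is injective, $G_i^*Uv=0$ for all $i$, and so $Uv=0$. Consequently,

$$U=MY,\qquad M=UY^*(YY^*)^{-1}.$$

As $Y$ is surjective, (11) implies $M\in\mathcal C$. Moreover,

$$\sum_pw_p^2\sigma_{x_p,y_p}(M)=\|D-U\|^2-\|D\|^2+\gamma^{-2}\|Y\|^2=\gamma^{-2}\|Y\|^2-\|U\|^2\le0 .$$

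The functions $M$ with $\sum_p\|My_p\|^2<\infty$ form a Hilbert space, in which those satisfying (9) form a closed convex set. On that set, $\max_p\sigma_{x_p,y_p}$ is continuous, convex and coercive, so it attains its infimum. By Lemma 4, one $M\in\mathcal C$ serves the whole finite family.

Finally, consider the Hilbert space obtained in the same way from the trajectories of Assumption 2 alone. A convergent sequence in it has a subsequence that converges almost everywhere. By Fatou's lemma, each set $\{M\in\mathcal C:\sigma_{x,y}(M)\le0\}$ is closed in this space, and by convexity it is weakly closed. These sets have the finite intersection property. Those belonging to the trajectories of Assumption 2 have a bounded, hence weakly compact, intersection. So all the sets have a common point. ∎

**Remark.** For $G_0=0$, (10) says that $M\Delta$ is output strictly passive, and (9) says that each $-M^*G_i$ is positive with phase margin $\theta$. These are the inequalities of the passivity theorem with multipliers, with $M$ allowed to be unbounded. Theorem 5 derives them from robustness alone. No quadratic constraint on $\Delta$ is assumed at the outset.

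**Example (flatness cannot be omitted).** Let $\Delta=I+3C$, where $C$ is the $3\times3$ cyclic permutation matrix with $C_{i,i+1}=1$. Let $G_h=-\Lambda$ with $\Lambda=\operatorname{diag}(h_i)$, and let $\theta=\pi/6$. In the closed right half-plane, $|1+h_i|\ge1$, and $a_i=h_i/(1+h_i)$ lies in $\Sigma_\theta\cap\mathbb D$. We have

$$I+\Delta\Lambda=(I+3C\operatorname{diag}(a_i))(I+\Lambda).$$

The first factor has bounded entries, and its determinant $1+27a_1a_2a_3$ has real part at least one. So the family is uniformly stable.

However, (9) forces $M$ to be diagonal, and (10) requires $\operatorname{He}(M\Delta)\succ0$. The $2\times2$ principal minors then give $|M_{i+1,i+1}|>\frac94|M_{ii}|$ cyclically, which is impossible.

### 3.2 Gain-bounded uncertainty

Let $m=n$, $\Sigma=\mathbb D$ and $G_h=\operatorname{diag}(h_1,\dots,h_n)$. A *scaling* is a measurable positive diagonal $W(\omega)$ with $W$ and $W^{-1}$ bounded. Let $\bar\mu$ be the infimum of the numbers $a$ for which some scaling satisfies $\|Wy\|\le a\|Wx\|$ on all trajectories.

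**Theorem 6.** *Suppose that Assumption 1 holds and all the loops are well-posed. Then the family is uniformly stable if $\bar\mu<1$, and only if $\bar\mu\le4/\pi$.*

The Gaussian inequality used below is familiar from the little Grothendieck theorem and from the matrix cube theorem of [1].

**Proof.** If a scaling achieves $a<1$, then $(1-a)\|Wy\|\le a\|W(x-G_hy)\|$, and Lemma 1 applies.

Conversely, assume uniform stability with gain $\gamma$, and put $c=\pi/4$. For unit row vectors $u$ and $v$,

$$\sup_{V\in\mathcal V}\operatorname{Re}(uVv^*)=\mathbb E\,|u\zeta|\,|v\zeta|\ge c .$$

To see the inequality, rotate $v$ so that $\rho=uv^*\ge0$. The two variables are then distributed as $\sqrt\rho\,\zeta_0+\sqrt{1-\rho}\,\zeta_k$ for $k=1,2$, with independent standard circular Gaussians $\zeta_0,\zeta_1,\zeta_2$. Conditioning on $\zeta_0$ and using Jensen's inequality gives the lower bound $(\mathbb E|\zeta_0|)^2=\pi/4$.

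Let $X_i$ and $Y_i$ be the rows of $X$ and $Y$. By convexity, the closure of $Y_i\mathcal V$ contains the ball of radius $c|Y_i|$ about zero. Hence

$$|U|^2\le\sum_i(|X_i|-c|Y_i|)_+^2\le\sum_i(|X_i|^2-c^2|Y_i|^2)_+ .$$

For measurable diagonal $B$ with entries in $[0,1]$, put

$$\sigma_{x,y}(B)=\gamma^{-2}\|y\|^2+c^2\langle y,By\rangle-\langle x,Bx\rangle .$$

Take $B_{ii}$ to be one where $|X_i|>c|Y_i|$ and zero elsewhere. Theorem 3 gives $\sum_pw_p^2\sigma_{x_p,y_p}(B)\le0$.

The functions $\sigma_{x,y}$ are affine and weak-* continuous, and the set of such $B$ is weak-* compact. Lemma 4 and compactness give one $B$ with $\sigma_{x,y}(B)\le0$ for all trajectories. The scaling $W=(B+\gamma^{-2}I)^{1/2}$ then satisfies $c\|Wy\|\le\|Wx\|$. ∎

## 4 Application to the Zames–Falb multipliers

### 4.1 Static nonlinearities

Fix $0<b<\infty$. We consider three classes $\Phi_r\subset\Phi_d\subset\Phi_g$ of maps $\phi:\mathbb R^n\to\mathbb R^n$ with $\phi(0)=0$.

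- $\Phi_g$ consists of the $b$-Lipschitz gradients of convex functions.
- $\Phi_d$ consists of the maps $(\phi_1(x_1),\dots,\phi_n(x_n))$ with slopes in $[0,b]$.
- $\Phi_r$ consists of those members of $\Phi_d$ with $\phi_1=\dots=\phi_n$.

By Moreau's characterisation of proximal maps [13], $\phi\in\Phi_g$ exactly when there is a closed convex *potential* $H:\mathbb R^n\to[0,\infty]$, with $H(0)=0$, such that

$$\phi(x)=\arg\min_y\{H(y)+|y|^2/(2b)-x^Ty\}. \tag{12}$$

Equivalently, $y=\phi(x)$ if and only if $x-y/b\in\partial H(y)$. The classes $\Phi_d$ and $\Phi_r$ correspond to $H=\sum_iH_i(y_i)$ and $H=\sum_iH_0(y_i)$, respectively.

Let $\mathcal Z_r$ be the set of multipliers $c(I-Z)$ with $c>0$, where $Z$ is convolution with a matrix of nonnegative measures whose masses have all row and column sums at most one. Let $\mathcal Z_d$ consist of its diagonal members, and $\mathcal Z_g$ of those that are a scalar function times $I$. Below, $\star$ denotes any one of $r,d,g$.

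**Lemma 7.** *The class $\Phi_\star$ satisfies Assumption 1.*

**Proof.** Suppose that potentials increase to a potential, or converge locally uniformly to a finite one. The minimisers in (12) are bounded by $b|x|$, and each cluster point minimises the limiting problem. So the corresponding maps converge pointwise. By dominated convergence, they also converge in $\mathcal L_2^n$ on each input.

A potential is the supremum of a sequence of affine minorants $\ell_k$. It is therefore the increasing limit of $\max\{0,\max_{k\le K}\ell_k-1/K\}$. We may thus assume that the potentials $H^1,\dots,H^q$ of the given trajectories are Lipschitz and vanish near zero. Put

$$H(y)=|y|+\sum_{p=1}^q\lambda^{2p}H^p(\lambda^{-p}y).$$

The associated $\phi$ vanishes on the unit ball, so it is flat.

The map $x\mapsto\lambda^{-p}\phi(\lambda^px)$ has potential $\lambda^{-2p}H(\lambda^py)$. As $\lambda\to\infty$, this converges locally uniformly to $H^p$. Indeed, the earlier terms are $O(|y|/\lambda)$, and the later terms eventually vanish on bounded sets. This proves the claim for $\Phi_g$. For $\Phi_d$ and $\Phi_r$, apply the construction to the scalar potentials with a common $\lambda$. ∎

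The next lemma is essentially known [3, 10, 16, 20, 21]. We include a proof of the form needed here.

**Lemma 8.** *Let $M\ne0$ be bounded and measurable. Then $M\in\mathcal Z_\star$ if and only if $\langle My,v\rangle\ge0$ whenever $v,y\in\mathcal L_2^n$ satisfy $v(t)\in\partial H(y(t))$ almost everywhere for a potential $H$ of $\Phi_\star$.*

**Proof.** "⇒" We have $0\le H(y)\le v^Ty$ and $v^T(y-Zy)\ge H(y)-H(Zy)$. Jensen's inequality, with the row and column bounds, gives $\int H(Zy)\le\int H(y)<\infty$. Integrate.

"⇐" Regard signals as scalar functions on $\mathbb R\times\{1,\dots,n\}$, and let $A,B$ be sets of finite measure. Take $y=1_B$ and $v=\pm1_A$. Use in turn, for $H_0$, the convex indicator of $[0,\infty)$, the convex indicator of $(-\infty,1]$, and $\max(\cdot,0)$. These choices give

$$\langle M1_B,1_A\rangle\le0\ \text{ if }A\cap B=\emptyset,\qquad\langle M1_B,1_A\rangle\ge0\ \text{ if }A\subset B\text{ or }B\subset A .$$

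Let $c$ be the operator norm of $M$. For arbitrary $A$ and $B$, the first inequality yields

$$\langle M1_B,1_A\rangle\le\langle M1_{A\cap B},1_{A\cap B}\rangle\le c\langle1_B,1_A\rangle .$$

Thus $Z=I-M/c$ preserves nonnegativity. Its entries are convolutions with nonnegative distributions, and these are nonnegative measures. Take $A=[0,1]\times\{i\}$ and let $B$ increase to the whole space. The second inequality bounds the $i$th row sum by one. Exchanging $A$ and $B$ bounds the column sums. Hence $M\in\mathcal Z_r$.

Finally, let $H$ be the convex indicator of a line $\mathbb Ra$. This gives $a'^TMa=0$ for every $a'\perp a$. In $\Phi_d$, $a$ can be any coordinate vector, so $M$ is diagonal. In $\Phi_g$, $a$ is arbitrary, so $M$ is scalar. ∎

Let $G\in\mathcal{RH}_\infty^{n\times n}$ be strictly proper and put $L=b^{-1}I-G$. For a single scalar $h\in\mathcal H(\Sigma_\theta)$, define $G_h=G-hL$. Equivalently,

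$$I-bG_h=(1+h)(I-bG). \tag{13}$$

**Theorem 9.** *Let $0<\theta\le\pi/2$ and $\gamma>0$. The family (13) is uniformly stable over $\Phi_\star$ with gain $\gamma$ if and only if some $M\in\mathcal Z_\star$ satisfies, at all frequencies,*

$$\operatorname{He}(e^{j\alpha}M^*L)\succeq0\quad(|\alpha|\le\theta),\qquad2\operatorname{He}(M^*L)\succeq M^*M+\gamma^{-2}I . \tag{14}$$

*Consequently, the family is uniformly stable for some $\theta>0$ if and only if there are $\epsilon>0$ and $M=I-Z\in\mathcal Z_\star$, where $Z$ has an integrable kernel, such that*

$$\operatorname{He}\big(M^*(b^{-1}I-G)\big)\succeq\epsilon I\quad\text{at all frequencies.} \tag{15}$$

**Proof.** The feedthrough of $G_h$ is $-h(\infty)b^{-1}I$, with $h(\infty)\ge0$. By monotonicity, $I+h(\infty)b^{-1}\phi$ has a Lipschitz inverse, so all the loops are well-posed. Assumption 1 is Lemma 7. Assumption 2 holds for $G_1=-L$, because $L(\infty)=b^{-1}I$ and $bI\in\Phi_\star$.

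The trajectories are the pairs $(v+y/b,y)$ with $v,y$ as in Lemma 8. Thus (10) reads

$$2\langle My,v\rangle+2\langle My,Ly\rangle\ge\|My\|^2+\gamma^{-2}\|y\|^2 . \tag{16}$$

"⇒" Theorem 5 gives $M$ satisfying (16) and the first part of (14). Taking $H=0$ allows $v=0$ with arbitrary $y$. This gives the second part of (14), which shows that $M$ is bounded and nonzero. Next replace $(H,v)$ by $(tH,tv)$ and let $t\to\infty$. This gives $\langle My,v\rangle\ge0$, so $M\in\mathcal Z_\star$ by Lemma 8. In particular $M$ is continuous, and (14) holds everywhere.

"⇐" Lemma 8 and (14) give (16). The class $\Phi_\star$ is closed under $\phi\mapsto t\phi$ for $0\le t\le1$, and its members satisfy $\langle My,x-y/b\rangle\ge0$. Since $\operatorname{He}(M^*L)$ is uniformly positive, $[G,\phi]$ is stable by the IQC theorem [11, Theorem 1]. Now apply Theorem 5.

For the last assertion, (15) implies (14) for a small multiple of $M$, small $\theta$ and large $\gamma$. Conversely, (14) implies (15) with a measure as kernel. Replace $Z$ by $\rho e^{-\eta\omega^2}Z$, whose kernel is integrable. Fix $\rho<1$ so close to one that (15) persists at $\eta=0$.

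The row and column bounds make $Z(j\omega)$ a contraction, so the modified multiplier has $\operatorname{He}M\succeq(1-\rho)I$. As $G(\infty)=0$, strict positivity holds outside a bounded frequency interval that does not depend on $\eta$. Inside that interval it holds for small $\eta>0$. ∎

### 4.2 Dynamic nonlinearities

The class $\mathbf\Delta_\infty$ of [9] consists of the scalar causal bounded operators that satisfy

$$\int_0^\infty x(t+\tau)(\Delta x)(t)\,dt\le\int_0^\infty x(t)(\Delta x)(t)\,dt\qquad(\tau\in\mathbb R,\ x\in\mathcal L_2[0,\infty)). \tag{17}$$

Khong and Su showed that its LTI members are constants and that its static time-invariant members are monotone. The next theorem assumes neither linearity nor time-invariance.

**Theorem 10.** *Let $\Delta:\mathcal L_2[0,\infty)\to\mathcal L_2[0,\infty)$ be scalar, causal and $\ell$-Lipschitz, with $\Delta0=0$. Then (17) holds if and only if $(\Delta x)(t)=\phi(x(t))$ for a function $\phi$ with slope in $[0,\ell]$ and $\phi(0)=0$.*

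**Proof.** "⇐" This is the inequality of Zames and Falb [21].

"⇒" Call $x$ a *polygon* if it is continuous, piecewise linear and compactly supported, with $x(0)=0$. For a polygon, the left side of (17) is differentiable in $\tau$ and maximal at zero. Hence $\langle\dot x,\Delta x\rangle=0$. Put $V(x,T)=\int_0^T\dot x\,\Delta x\,dt$.

Let two polygons satisfy $x(T)=x'(T)=a$. After time $T$, replace both by the ramp that reaches zero at $T+R$. By causality, neither value of $V$ changes. Therefore

$$|V(x,T)-V(x',T)|=\Big|\int_T^\infty\dot x\,(\Delta x-\Delta x')\,dt\Big|\le|a|R^{-1/2}\ell\,\|P_T(x-x')\| .$$

Letting $R\to\infty$ shows that $V(x,T)$ depends only on $T$ and $x(T)$. Polygons that are constant on $[T,T']$ show that it does not depend on $T>0$. So $V(x,T)=F(x(T))$ for one function $F$.

Along a segment of nonzero slope, this identity shows that $F$ is locally absolutely continuous and that $\Delta x=F'(x)$ almost everywhere on the segment.

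Now let $x$ and $x'$ run linearly from zero to $a$ and $a'$ on $[0,1]$. Let both then increase linearly by $\epsilon$ on $[1,1+R]$. Causality and the Lipschitz bound give

$$\frac R\epsilon\int_0^\epsilon|F'(a+s)-F'(a'+s)|^2ds\le\ell^2(R+1)|a-a'|^2 .$$

Divide by $R$ and let $R\to\infty$. Apply the Cauchy–Schwarz inequality and let $\epsilon\to0$. We obtain $|F'(a)-F'(a')|\le\ell|a-a'|$ wherever both derivatives exist. So $F'$ extends to an $\ell$-Lipschitz function $\phi$.

Polygons with no horizontal segment in $[0,T]$ are dense in $\mathcal L_2[0,T]$. Causality and continuity therefore give $\Delta x=\phi(x)$ for every $x$, and $\phi(0)=0$.

Finally, as in [9], apply (17) with $\tau=1$ to a long signal that alternates between $a$ and $a'$ on unit intervals. This gives $(a-a')(\phi(a)-\phi(a'))\ge0$. ∎

## 5 Conclusion

For flat systems with fading memory, scalar LTI uncertainty is rich enough to couple parallel copies of the system. Under the hypotheses of Theorem 5, this makes multiplier analysis exact for phase-bounded uncertainty, including the value of the worst-case gain. The three multivariable Zames–Falb tests are thereby identified as exact tests for the family (13). For diagonal gain-bounded uncertainty, the same mechanism limits the conservatism of scalings to $4/\pi$.

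We do not know whether $4/\pi$ is the best constant, or whether flatness can be omitted from Theorem 5 when there is only one uncertainty.
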